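# Exponential sensitivity of linear-quadratic mean field games with a small exploration noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear-quadratic model of Delarue and Vasileiadis, a common noise of intensity $\varepsilon$ restores uniqueness and makes a tilted fictitious play converge, with error bounds that carry a factor $\exp(C\varepsilon^{-2})$. We show that the exponent $2$ cannot be lowered. For every $\delta\in(0,1)$ and every small $\varepsilon$, we construct in dimension three two terminal coefficients that differ by at most $\exp(-\varepsilon^{-2+\delta})$ and whose equilibria differ by at least $\varepsilon^\delta$. The coefficients depend on $\varepsilon$, but their sup and Lipschitz norms are bounded in terms of $\delta$ only. Consequently, every procedure that learns the equilibrium to accuracy $\varepsilon^\delta/2$ from evaluations of the coefficient in Gaussian noise needs exponentially many evaluations. In dimension four, we construct games for which the constant in the $1/n$ rate of the harmonic tilted fictitious play is at least $\exp(\varepsilon^{-2+\delta})$. The proofs rest on an instability of a viscous shock between two swirling streams of the vector Burgers equation.

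## 1. Introduction

### 1.1. General context

Mean field games were introduced by Lasry and Lions [11] and by Huang, Malhamé and Caines [8]. The classical guarantees for learning their equilibria by fictitious play require a potential or monotone structure [1, 13]. Delarue and Vasileiadis [4] removed this requirement for a linear-quadratic class. They use as exploration a common noise of intensity $\varepsilon$, which was known to restore uniqueness [5]. They then prove that a fictitious play tilted by a Girsanov transformation converges for every bounded Lipschitz interaction.

The noise must be small for the result to bear on the original game, and the error bounds of [4] contain the factor $\exp(C\varepsilon^{-2})$. It comes from Gronwall's lemma and a worst-case gradient bound. In [4, §2.1.3], the authors point out that the gradient may be large only in a thin region, which the population might avoid, so that better estimates are conceivable. They also report an error in an earlier attempt to remove the factor from their harmonic scheme.

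We prove that the exponential factor is a property of the equilibrium itself. It is present even in games where the population starts in a thin shock layer and leaves it almost at once.

### 1.2. Our model

We need only the case $T=1$, $X_0=0$, $Q=0$, $R=I_d$, $f=0$ of the model in [4]. A representative player solves

$$
dX_t=\alpha_t\,dt+\sigma\,dB_t+\varepsilon\,dW_t,\qquad
\inf_{\alpha}\ \tfrac12\,\mathbb E\Big[|X_1+g(m_1)|^2+\int_0^1|\alpha_t|^2dt\Big].
$$

Here $B$ is the private noise and $W$ is the common noise. At equilibrium, $m_t=\mathbb E[X_t\,|\,W]$. With $\eta_t=1/(2-t)$, the equilibrium feedback is $-\eta_tX_t-h_t$, where

$$
dm_t=-(\eta_tm_t+h_t)\,dt+\varepsilon\,dW_t,\qquad h_t=\eta_t\,\mathbb E[g(m_1)\,|\,\mathcal F_t^W].
$$

This system has a unique solution, and $h_t=\theta_\varepsilon(t,m_t)$ with

$$
\partial_t\theta_\varepsilon+\tfrac{\varepsilon^2}{2}\Delta\theta_\varepsilon-(\eta_tx+\theta_\varepsilon)\cdot\nabla\theta_\varepsilon-\eta_t\theta_\varepsilon=0,\qquad\theta_\varepsilon(1,\cdot)=g;
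\tag{1.1}
$$

see [4, §1.2]. We compare equilibria through the deterministic vector

$$
h_0[g]=\theta_\varepsilon(0,0)=-\mathbb E[m_1].
$$

Up to sign, it is both the initial action and the expected terminal state.

### 1.3. Learning procedures

Let $\mathbb P^{h/\varepsilon}$ be the measure under which $W+\varepsilon^{-1}\int_0^\cdot h_t\,dt$ is a Brownian motion. For $\varpi\ge1$, the tilted fictitious play starts from $h^0=\overline m^0=0$ and reads

$$
\begin{aligned}
h^{n+1}_t&=\varpi^{-1}\eta_t\,\mathbb E^{\varpi h^n/\varepsilon}[g(\overline m^n_1)\,|\,\mathcal F^W_t],\\
d\overline m^{n+1}_t&=-(\eta_t\overline m^{n+1}_t+\pi_{n+1}h^{n+1}_t)\,dt+\varepsilon\,dW_t,\qquad \overline m^{n+1}_0=0,
\end{aligned}
\tag{1.2}
$$

where $\pi_n=(1+\varpi+\dots+\varpi^{n-1})^{-1}$. By [4, Theorem 2.4 and Remark 2.6],

$$
\|\varpi h^n-h\|_\infty\le
\begin{cases}
\exp(C\varepsilon^{-2})/n,&\varpi=1\quad\text{(harmonic scheme)},\\
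\exp(C\varepsilon^{-2})\,\varpi^{-n},&1<\varpi\le\sqrt2\quad\text{(geometric scheme)}.
\end{cases}
\tag{1.3}
$$

The constant $C$ depends on $d$ and on the sup and Lipschitz norms of $g$.

### 1.4. Lower bounds

Theorem 2.1 shows that, for $d\ge3$, a change of size $\exp(-\varepsilon^{-2+\delta})$ in $g$ can move $h_0[g]$ by $\varepsilon^\delta$. Among potential games, the amplification is at most $C\varepsilon^{-2}$. Corollary 2.11 deduces an exponential lower bound on the number of noisy evaluations of $g$ that any algorithm needs. Theorem 2.12 shows that, for $d\ge4$, the constant in the first line of (1.3) cannot be taken below $\exp(\varepsilon^{-2+\delta})$, even when all expectations and best responses are exact.

These are worst-case results. The games depend on $\varepsilon$, and the bound on their norms depends on $\delta$. We do not reach $\delta=0$, we do not treat $d=2$, and our bounds concern the distance to the equilibrium rather than exploitability.

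### 1.5. The instability

After rescaling, (1.1) is the vector Burgers equation with unit viscosity on a time interval of length $N\asymp\varepsilon^{-2}$. Its initial condition may vary only on the scale $N$. We need an instability that lives on a much smaller scale $K$ and lasts for a time of order $N$. The construction has three ingredients.

1. Two opposite streams meet along a viscous shock near the plane $z=0$. The shock separates the states from which the population drifts up from those from which it drifts down.
2. Each stream travels along skew lines, like the rulings of nested hyperboloids. It narrows to a width of order at most $K$ without forming another shock, and it reaches the front just past its waist. The diffusion that propagates displacements along the front is then trapped: it is close to a rotating Ornstein–Uhlenbeck process.
3. The speed varies slightly from line to line. After averaging over the trapped diffusion, a displacement of the front produces a velocity of the same sign.

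The growth rate is a difference of two terms, which would cancel without the rotation; see (2.19).

### 1.6. Comparison with existing works

The closest work is [4], from which we take the schemes and the use of Pinsker's inequality. Small noise limits in this model have been studied for potential games, by Delarue and Foguen Tchuendom [3] and by Cecchin and Dianetti [2]. Hutzenthaler, Kruse and Nguyen [9] prove lower bounds for Picard iterations of a linear backward SDE. Those bounds concern the iteration and not the conditioning of the solution.

Viscous shocks on bounded intervals are known to be exponentially sensitive to boundary data, but only over exponentially long times [10]. For the vector Burgers equation, Zhao [15] proves stability of radial steady states in an exterior domain under general small perturbations. We know of no earlier example with the amplification of Theorem 2.1 on a fixed time interval and with uniformly Lipschitz data.

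Exponential weights around a front go back to Sattinger [14]. Describing a multidimensional viscous shock by a modulated profile goes back to Goodman [6]. Fibrations of space by skew lines are classical, see [12]. Our mixing estimate uses the version of Harris' theorem due to Hairer and Mattingly [7].

### 1.7. Main assumption, useful notation and organization

We write $\mathcal G_d(\Lambda)$ for the smooth maps $g:\mathbb R^d\to\mathbb R^d$ with $\|g\|_\infty+\operatorname{Lip}(g)\le\Lambda$, where $\Lambda\geq1$. We set $\langle x\rangle=(1+|x|^2)^{1/2}$.

We use two standard facts about $\mathcal D=\partial_t-\frac12\Delta-b\cdot\nabla$ with $b$ bounded.

- *Maximum principle.* Suppose $|\mathcal Df|\le a|f|+F$ and $\mathcal D\mathcal B\ge a\mathcal B+F$, with $a$ bounded. If $|f|\le\mathcal B$ on the parabolic boundary, then $|f|\le\mathcal B$ everywhere. This holds for bounded vector-valued $f$ and any norm.
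- *Local regularity.* The gradient of $f$ at a point is bounded by $C\sup(|f|+|\mathcal Df|)$ over the unit backward cylinder, plus the initial gradient if the cylinder meets the initial time.

Subsection 2.1 treats the sensitivity of the equilibrium. Subsection 2.2 treats the consequences for learning.

## 2. Theoretical results

### 2.1. Sensitivity of the equilibrium

#### 2.1.1. Main statement

**Theorem 2.1.** *Let $d\ge3$ and $\delta\in(0,1)$. There exist $\Lambda$ and $\varepsilon_0>0$, depending only on $\delta$, such that for every $\varepsilon\in(0,\varepsilon_0]$ there are $g,g'\in\mathcal G_d(\Lambda)$ with*

$$
\|g-g'\|_\infty\le\exp(-\varepsilon^{-2+\delta}),\qquad |h_0[g]-h_0[g']|\ge\varepsilon^\delta .
$$

This should be compared with the following routine upper bounds.

**Proposition 2.2.** *There is $C=C(d,\Lambda)$ such that, for $g,g'\in\mathcal G_d(\Lambda)$ and $\varepsilon\in(0,1]$,*

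$$
|h_0[g]-h_0[g']|\le\exp(C\varepsilon^{-2})\,\|g-g'\|_\infty .
$$

*If $g$ and $g'$ are gradients, the exponential may be replaced by $C\varepsilon^{-2}$.*

The proofs of this proposition and of the lemmas below are in §2.1.5.

#### 2.1.2. Construction of the game

Substitution in (1.1) gives $\theta_\varepsilon(t,x)=-\eta_t\,b\big(\varepsilon^{-2}(1-\eta_t),\varepsilon^{-2}\eta_tx\big)$, where

$$
\partial_tb=\tfrac12\Delta b+b\cdot\nabla b,\qquad b(0,x)=-g(\varepsilon^2x).
\tag{2.1}
$$

In particular,

$$
h_0[g]=-\tfrac12\,b(t_*,0),\qquad t_*=\tfrac12\varepsilon^{-2}.
\tag{2.2}
$$

From now on $t$ is the time variable of (2.1). We may take $d=3$, since idle coordinates can be added. We write $x=(z,y)\in\mathbb R\times\mathbb R^2$.

*Parameters.* Let $\Theta$ be the absolute constant chosen in Lemma 2.7, and define $N$ by $t_*=(\Theta+3)N$. For a large even integer $\ell$, set

$$
K=N^{\delta/100},\quad\gamma=K^{-20},\quad\beta=K^{-16},\quad M=N^{1/\ell},\quad\zeta=M^{-3},\quad\kappa=\frac1{10\ell},\quad Y=\frac y{\sqrt K}.
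$$

Constants $c,C$ may depend on $\delta$ and $\ell$, and $N$ is large. The notations $f\lesssim F$ and $f=O(F)$ both mean $|f|\le CM^{C_*}F$, where the exponent $C_*$ is absolute. Finitely many such exponents occur. We fix $\ell=\ell(\delta)$ so large that all the factors $M^{C_*}$ are below $K^{1/10}$.

*A splitting of the equation.* We look for a scalar $s$ and a vector $p=(\omega,v)\in\mathbb R\times\mathbb R^2$ such that

$$
\mathcal Ds=0,\qquad\mathcal Dp=0,\qquad b=(s,0)+\Gamma p,\qquad\text{where }\Gamma(\omega,v)=(\gamma\omega,v).
\tag{2.3}
$$

Then $b$ solves (2.1). Conversely, (2.3) is solved by first solving (2.1) and then two linear equations. All our solutions satisfy $|s|\le1$ and $|p|+|\nabla p|\le C/M$, by the maximum principle and local regularity.

*The two streams.* Let

$$
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\bar A=J-\kappa I,\quad A_\pm=\bar A\pm\tfrac\kappa2H,\quad A=A_+ .
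$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_t=\chi(t/N-\Theta)$. For $(\tau,\nu)\in\mathbb R\times\mathbb R^2$, define

$$
\begin{aligned}
k(\tau,\nu)&=K+N\big(1-\chi(\tau/N-1)\big)+K|\nu/\zeta|^\ell,\\
\Omega(\tau,\nu)&=\chi_\tau\,\big(1-\chi(|\nu|/\zeta-1)\big)\,(A^{-1}\nu)\cdot H(A^{-1}\nu).
\end{aligned}
$$

We regard $\tau$ and $\nu$ as functions of $(t,z,y)$ through

$$
z=(1+\gamma\Omega)(\tau-t),\qquad y=z\nu+kA^{-1}\nu .
\tag{2.4}
$$

The level sets of $(\tau,\nu)$ are straight lines, traveled with velocity $-(1+\gamma\Omega)(1,\nu)$. Hence $(1+\gamma\Omega)(1,\nu)$ solves (2.1) without the Laplacian. With $\widehat\chi=\chi(|y|/N^2-1)$, let

$$
P=(1-\widehat\chi)\big(\Omega,(1+\gamma\Omega)\nu\big)+\widehat\chi\,\big(0,-\zeta y/|y|\big).
$$

Let $p_+=(\omega_+,v_+)$ solve (2.3) with $s\equiv1$ and $p_+(0)=P(0)$. Then $\omega_+$ is even and $v_+$ is odd in $y$. Define

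$$
\omega_-(t,z,y)=-\omega_+(t,-z,J^{-1}y),\qquad v_-(t,z,y)=Jv_+(t,-z,J^{-1}y).
$$

The field $p_-=(\omega_-,v_-)$ solves (2.3) with $s\equiv-1$. We write $b_\pm$ for the two drifts.

*The front.* Let $s_0$ be smooth, odd and nondecreasing, with $s_0=1$ on $[1,\infty)$. We always write $s_\pm=(1\pm s)/2$. From now on, $(s,p)$ is the solution of (2.3) with

$$
s(0,x)=s_0(z/N),\qquad p(0)=s_+(0)\,p_+(0)+s_-(0)\,p_-(0).
\tag{2.5}
$$

This defines $g$ through (2.1). Under $(z,y)\mapsto(-z,Jy)$, the data $s$ and $\omega$ change sign and $v$ is multiplied by $J$. The solution inherits this symmetry, so $s(t,0)=0$ and $p(t,0)=0$.

The gluing error $e=p-s_+p_+-s_-p_-$ vanishes at time $0$. Using $\mathcal Dp_\pm=(b_\pm-b)\cdot\nabla p_\pm$ and $b=s_+b_++s_-b_-+\Gamma e$, we get

$$
\mathcal De=\big[\tfrac12\nabla s-s_+s_-(b_+-b_-)\big]\cdot\nabla(p_+-p_-)+\Gamma e\cdot(s_+\nabla p_++s_-\nabla p_-).
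\tag{2.6}
$$

We set $\phi=s-\tanh z$. Primes denote the objects attached to another solution of (2.3), with the same streams $p_\pm$. The identity (2.6) holds for them too.

#### 2.1.3. Description of the streams and of the front

Set $\varrho=|z+K|+k$, $r=\min(\varrho,N)$ and $\vartheta(y)=(K^2+|y|^2)^{-1/2}+N^{-1}$.

**Lemma 2.3.** *The field $P$ is well defined and smooth on $[0,t_*]\times\mathbb R^3$. It satisfies $|P|\le C/M$, $|\nabla P|\le C/r$ and $\nabla^jP\lesssim r^{-j}$ for $j\le4$. On $\{z\ge-K/2\}$,*

$$
\nabla^j(p_+-P)\lesssim r^{-1-j},\qquad j=0,1,2.
$$

At time $0$, either $z\ge N/2$ or $k\ge N$, so $r\ge N/2$. Hence $|\nabla b(0)|\le C/N$, and $g\in\mathcal G_3(\Lambda)$ with $\Lambda=\Lambda(\delta)$.

**Lemma 2.4.** *Let $t\in[3N,t_*]$ and $a(t)=\omega_+(t,0)$. Then $a\lesssim K^{-1}$ and $\dot a\lesssim K^{-2}$.*

*(i) On $\{\pm z\ge-K/2\}$,*

$$
\begin{gathered}
|\nabla p_\pm|\le C\vartheta,\qquad\nabla^2p_\pm\lesssim K^{-2},\\
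|\nabla_y\omega_\pm|+|\partial_zv_\pm|\lesssim K^{-3/2}|Y|,\qquad\nabla\partial_z\omega_\pm\lesssim K^{-5/2}\langle Y\rangle .
\end{gathered}
$$

*(ii) On $\{|z|\le\sqrt K\}$, we have $|\omega_\pm|\le CK\vartheta$, and both $v=v_+$ and $v=v_-$ satisfy*

$$
|v|\le CK^{-1/2}\langle Y\rangle,\qquad y\cdot v\le-c\min\big(|y|^2/K,\ \zeta|y|\big)\ \text{ when }|Y|\ge1 .
\tag{2.7}
$$

*(iii) On $\{|z|\le K/2\}$,*

$$
\begin{aligned}
v_\pm&=K^{-1/2}A_\pm Y+O\big(K^{-3/2}\langle z\rangle\langle Y\rangle^3\big),\\
\omega_\pm&=\pm a+K^{-1}\chi_t\,Y\cdot HY+O\big(K^{-2}\langle z\rangle\langle Y\rangle^4\big),\\
\partial_zv_\pm&=\mp K^{-3/2}A_\pm^2Y+O\big(K^{-2}\langle z\rangle\langle Y\rangle^2\big),\\
\partial_z\omega_\pm&=\dot a\mp2K^{-2}\chi_t\,Y\cdot HA_\pm Y+O\big(K^{-5/2}\langle z\rangle\langle Y\rangle^3\big).
\end{aligned}
$$

We use the weights

$$
S=\frac1{\cosh z},\qquad\mathcal W=S^2+N^{-2}S,\qquad V_n=\langle Y\rangle^n\exp\Big\langle\frac y{\zeta K}\Big\rangle\quad(n=4,5),
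$$

and we put

$$
\|f\|=\sup\frac{|f|}{\mathcal W},\qquad\|f\|_n=\sup\frac{|f|}{\mathcal WV_n},\qquad[f]_n=\|f-f(0)S^2\|_n .
$$

Note that $\langle z\rangle^3S^2\lesssim\mathcal W$, and that $\mathcal W\le2N^{-2}S$ for $|z|\ge\sqrt K$. All weights vary by a bounded factor on unit balls, so local regularity respects them. The weighted norms of the solutions below are finite and continuous in time, by comparison with multiples of $e^{Ct}S$.

The next lemma says that a field transported away from the front has a short memory.

**Lemma 2.5.** *Assume $|b|\le2$ and $|b_1-\tanh z|\le\frac1{100}$. Let $V(y)>0$ satisfy $|\nabla V|+|\Delta V|\le V/100$. If $|\mathcal Df|\le\frac1{10}|f|+F(t)SV$ and $|f(t')|\le F_0SV$, then, for $t\ge t'$,*

$$
|f(t)|\le\Big(e^{-(t-t')/4}F_0+\int_{t'}^te^{-(t-u)/4}F(u)\,du\Big)SV .
$$

*For a sum of such sources, with different weights $V$, the bounds add.*

Displacements of the front are governed by

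$$
\mathcal Lf=\tfrac12\Delta f+\partial_z(f\tanh z)+v\cdot\nabla_yf .
$$

We write $\mathcal P_{t',t}$ for the evolution operator of $\partial_tf=\mathcal Lf$.

**Lemma 2.6.** *Assume that $|v|\le1$ and that (2.7) holds on $\{|z|\le\sqrt K\}$ during $[t',t]$. Then*

$$
\mathcal P_{t',t}S^2=S^2,\qquad\|\mathcal P_{t',t}f\|_n\le C\|f\|_n,\qquad[\mathcal P_{t',t}f]_n\le Ce^{-c(t-t')/K}[f]_n .
$$

The front has formed by a time $t_0$, which is an absolute multiple of $N$. For $0\le\mu\le N^{-2}$, a *$\mu$-perturbation* is a smooth solution $(s',p')$ of (2.3) on $[t_0,t_*]$, with $|s'|\le1$ and $|p'|+|\nabla p'|\le C/M$, such that at time $t_0$

$$
|\nabla^j(s'-\tanh(z+\mu))|\le Ce^{-N}S,\qquad|\nabla^j(p'-p)|\le C(\mu+e^{-N})S,\qquad j=0,1.
\tag{2.8}
$$

**Lemma 2.7.** *There are absolute constants $9\le t_0/N\le\Theta$ with the following properties. The solution with data $s'(0)=s_0((z+\mu)/N)$ and $p'(0)=p(0)$ is a $\mu$-perturbation. Moreover, $\|\phi\|\le\beta$ and $|e|\le C\vartheta S$ on $[t_0-N,t_0]$.*

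**Lemma 2.8.** *If a $\mu$-perturbation satisfies $|s'(t,0)|\le\gamma^2$ on $[t_0,t_1]$, then on this interval*

$$
\|\phi'\|\le\beta,\qquad\|\nabla\phi'\|\le C\beta,\qquad|e'|\le C\vartheta S,
$$

*and $v'$ satisfies the assumptions of Lemma 2.6. This applies to $(s,p)$ on $[t_0,t_*]$, where in addition $\|\nabla\partial_z\phi\|\le C\beta$ and $|\nabla e|\le CS/K$.*

The last lemma performs the averaging along the symmetric front and computes its slope.

**Lemma 2.9.** *The following statements hold on $[t_0,t_*]$.*

*(i) Let $F_0(Y)$ and $F_1(Y)$ be quadratic forms with coefficients bounded by $C$. There is $f$ with $f(t,0)=0$ and $\|f\|_4\lesssim K$ such that*

$$
(\partial_t-\mathcal L)f=\chi_tS^2\Big(F_0+F_1\tanh z-\frac{\operatorname{tr}F_0}{2\kappa}\Big)+O(K^{-1}\mathcal WV_4).
$$

*(ii) We have $\nabla_ys=-\gamma K^{-1/2}\chi_tS^2H\bar A^{-1}Y+O(\gamma K^{-1}\mathcal WV_4)$.*

#### 2.1.4. Proof of Theorem 2.1

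The theorem follows from the growth of small displacements.

**Proposition 2.10.** *Let $e^{-N/2}\le\mu\le N^{-2}$, let $(s',p')$ be a $\mu$-perturbation, and put $\varphi(t)=s'(t,0)$. Assume $|\varphi|\le\gamma^2$ on $[t_0,t_1]$. Then on this interval*

$$
0<\varphi\le\mu e^{N/4},\qquad|b'_1(t,0)-\varphi(t)|\le C\gamma\varphi(t).
$$

*If $t_1=t_*$, then $\varphi(t_*)\ge\mu\exp(NK^{-22})$ and $\varphi(t_*)\ge\frac12\max\varphi$.*

*Proof.* The differences $\alpha=s'-s$ and $q=p'-p$ satisfy

$$
\begin{aligned}
\mathcal D\alpha&=\alpha\,\partial_zs+\Gamma q\cdot\nabla s+(b'-b)\cdot\nabla\alpha,\\
\mathcal Dq&=\alpha\,\partial_zp+\Gamma q\cdot\nabla p+(b'-b)\cdot\nabla q .
\end{aligned}
\tag{2.9}
$$

The last terms disappear if $\mathcal D$ is replaced by $\mathcal D'$.

*First Step: the displacement keeps its shape.* Let

$$
\mathcal N(t)=\sup_{t_0\le u\le t}e^{-(t-u)/K^2}\|\alpha(u)\|_5 .
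$$

By (2.8), $\|\alpha(t_0)-\mu S^2\|\le C\mu N^{-2}$. Lemmas 2.8 and 2.5 give $|b'-b|\le C\beta$. Lemma 2.5 with $V=V_5$ and local regularity give

$$
|q|+|\nabla q|\le C\mathcal NSV_5,\qquad\|\nabla\alpha\|_5\le C\mathcal N .
\tag{2.10}
$$

The first equation in (2.9) can be written

$$
(\partial_t-\mathcal L)\alpha=(\phi+\gamma\omega)\partial_z\alpha+\alpha\,\partial_z\phi+\Gamma q\cdot\nabla s+(b'-b)\cdot\nabla\alpha .
$$

Since $\gamma|\partial_zs|+|\nabla_ys|\le C\beta\mathcal W$, the right-hand side has $\|\cdot\|_5$-norm at most $C\beta\mathcal N$. Duhamel's formula and Lemma 2.6 yield, for $u\le t$,

$$
[\alpha(t)]_5\le CK\beta\,\mathcal N(t),\qquad|\varphi(t)-\varphi(u)|\le C[\alpha(u)]_5+C\beta\int_u^t\mathcal N .
$$

Initially $\mathcal N\le2\varphi$. As long as $\mathcal N\le3\varphi$, the last display gives

$$
[\alpha]_5\le CK\beta\varphi,\qquad\Big|\frac{\varphi(t)}{\varphi(u)}-1\Big|\le CK^{-8}\quad\text{for }0\le t-u\le K^8 .
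\tag{2.11}
$$

Iterating, $\varphi(u)\le\frac32e^{(t-u)/K^2}\varphi(t)$ for all $u\le t$, and hence $\mathcal N\le2\varphi$. By continuity, $\mathcal N\le2\varphi$ and (2.11) hold on all of $[t_0,t_1]$. With (2.10), this proves the first two claims.

*Second Step: comparison with a translation.* Fix a window $[t',t'+K^8]\subset[t_0,t_1]$ and put $\varphi_0=\varphi(t')$. The pair $(\partial_zs,\partial_zp)$ solves the linearization of (2.3), but it moves the streams as well as the front. We remove the motion of the streams by setting

$$
w=s_+\partial_zp_++s_-\partial_zp_-,\qquad\widetilde\alpha=\alpha-\varphi_0\,\partial_zs,\qquad\widetilde q=q-\varphi_0(\partial_zp-w).
$$

By (2.11), local regularity for $\alpha-\varphi_0S^2$, and Lemma 2.8,

$$
\|\widetilde\alpha(t')\|_5\le CK\beta\varphi_0,\qquad\|\widetilde\alpha\|_5+\|\nabla\widetilde\alpha\|_5\le CK^{-8}\varphi_0\ \text{ on the window}.
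\tag{2.12}
$$

Subtracting the equations, we obtain

$$
\begin{aligned}
(\partial_t-\mathcal L)\widetilde\alpha={}&-\varphi_0\,\Gamma w\cdot\nabla s+\Gamma\widetilde q\cdot\nabla s\\
&+(\phi+\gamma\omega)\partial_z\widetilde\alpha+\widetilde\alpha\,\partial_z\phi+(b'-b)\cdot\nabla\alpha,
\end{aligned}
\tag{2.13}
$$

$$
\mathcal D\widetilde q-\Gamma\widetilde q\cdot\nabla p=\widetilde\alpha\,\partial_zp+(b'-b)\cdot\nabla q+\varphi_0R,
\tag{2.14}
$$

where $R=\mathcal Dw-\Gamma w\cdot\nabla p$.

The second line of (2.13) has $\|\cdot\|_5$-norm at most $CK^{-24}\varphi_0$. For its last term, write $\nabla\alpha=\nabla\widetilde\alpha+\varphi_0\nabla\partial_zs$. Use $|b'-b|\le C\beta$ against the first summand, and $|b'-b|\le C\varphi_0V_5\le C\gamma^2V_5$ against the second.

*Third Step: the term in $\widetilde q$ is negligible.* Differentiating the equations of the streams gives

$$
R=\sum_\pm s_\pm\big[(b_\pm-b)\cdot\nabla\partial_zp_\pm+\Gamma\partial_zp_\pm\cdot\nabla(p_\pm-p)\big]-\tfrac12\nabla s\cdot\nabla\partial_z(p_+-p_-).
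$$

Since $p_\pm-p=\pm s_\mp(p_+-p_-)-e$, Lemmas 2.4 and 2.8 give

$$
\begin{gathered}
s_\pm|b_\pm-b|+s_\pm|\partial_z(p_\pm-p)|+|\nabla s|\le CS,\\
s_\pm|\nabla_y(p_\pm-p)|\le CS/K,\qquad|\nabla_yp|\le C/K .
\end{gathered}
$$

Where $\pm z\le-K/2$, we have $s_\pm+|\nabla s|\le CN^{-2}S$, and boundedness of the derivatives of $p_\pm$ suffices. Elsewhere we use Lemma 2.4(i). Denoting components by the subscripts $\omega$ and $v$, we find

$$
R\lesssim K^{-2}S,\qquad R_\omega\lesssim K^{-5/2}\langle Y\rangle S .
$$

The first two terms on the right of (2.14) are at most $CK^{-8}\varphi_0SV_5$. Also $|\widetilde q(t')|\le C\varphi_0SV_5$, because $\partial_zp-w=\frac12\partial_zs\,(p_+-p_-)+\partial_ze$.

Apply Lemma 2.5 to $\widetilde q$, and then to $\widetilde q_\omega$ with $\widetilde q_v\cdot\nabla_y\omega$ as an additional source. With $\iota(t)=K^{-8}+e^{-(t-t')/5}$, this gives

$$
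\widetilde q\lesssim\varphi_0S\,(K^{-2}+\iota V_5),\qquad\widetilde q_\omega\lesssim\varphi_0S\,(K^{-5/2}\langle Y\rangle+\iota V_5).
$$

We have both $\nabla_ys\lesssim\gamma K^{-1/2}\mathcal WV_4$ and $|\nabla_ys|\le C\beta\mathcal W$. Therefore

$$
\|\Gamma\widetilde q\cdot\nabla s\|_5\lesssim\varphi_0\big(\gamma K^{-5/2}+\beta\iota(t)\big).
\tag{2.15}
$$

*Fourth Step: the growth rate.* Since $JH=-HJ$, we have $H(A_+-A_-)=\kappa I$ and $A_-^2-A_+^2=2\kappa^2H$. Put $A_1=-\frac12(A_+^2+A_-^2)$. Lemma 2.4(iii) gives

$$
w_\omega=\dot a-K^{-2}\chi_t\big(\kappa|Y|^2+2\tanh z\;Y\cdot H\bar AY\big)+O\big(K^{-5/2}\langle z\rangle^2\langle Y\rangle^3\big),
\tag{2.16}
$$

$$
w_v=K^{-3/2}(\kappa^2H+\tanh z\,A_1)Y+O\big(K^{-2}\langle z\rangle^2\langle Y\rangle^2\big).
\tag{2.17}
$$

These hold for $|z|\ge K/2$ as well, because $|w|\le C/K$. In addition, $w_v\lesssim K^{-3/2}\langle Y\rangle$ uniformly in $z$. We use this uniform bound against the remainder in Lemma 2.9(ii), and (2.17) against its main term. The result is

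$$
-\Gamma w\cdot\nabla s=\gamma S^2\big[-\dot a+K^{-2}\chi_t(F_0+F_1\tanh z)\big]+O(\gamma K^{-5/2}\mathcal WV_5),
\tag{2.18}
$$

where $F_1$ is a quadratic form with bounded coefficients. As $\bar A^{-1}=-(\kappa I+J)/(1+\kappa^2)$, the other form is

$$
F_0(Y)=\kappa|Y|^2+\kappa^2\,Y\cdot\bar A^{-1}Y=\frac{\kappa|Y|^2}{1+\kappa^2}.
\tag{2.19}
$$

Let $f$ be given by Lemma 2.9(i) for these forms. Subtract from $\widetilde\alpha$ the function

$$
\gamma\varphi_0\Big[K^{-2}f+S^2\Big(a(t')-a(t)+\frac{K^{-2}}{1+\kappa^2}\int_{t'}^t\chi_u\,du\Big)\Big].
$$

By (2.12), the difference has initial $\|\cdot\|_5$-norm $O(\gamma K^5\varphi_0)$. By (2.13), (2.15) and (2.18), the norm of its source has integral $O(\gamma K^{11/2}\varphi_0)$ over the window. Apply Lemma 2.6 and evaluate at $x=0$, where $\widetilde\alpha=\varphi-\varphi_0+O(\beta\varphi_0)$. We obtain

$$
\frac{\varphi(t'+K^8)}{\varphi(t')}=1+\gamma K^6\Big(\frac{\chi_{t'}}{1+\kappa^2}+O(K^{-1/2})\Big).
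\tag{2.20}
$$

Now let $t_1=t_*$. Multiply (2.20) over consecutive windows, using (2.11) for an incomplete one. The errors contribute $O(NK^{-22-1/2})$ in total to $\log\varphi$. On the final interval $[(\Theta+1)N,t_*]$ we have $\chi_t=1$. There $\varphi$ increases over every window, and $\log\varphi$ gains at least $\frac32NK^{-22}$. Both remaining claims follow. ∎

*Proof of Theorem 2.1.* Consider the $\mu$-perturbations of Lemma 2.7. The quantity $\max_{[t_0,t_*]}|\varphi|$ is continuous in $\mu$. By Proposition 2.10, it is at most $e^{-N/4}$ for $\mu=e^{-N/2}$, and it exceeds $\gamma^2$ for $\mu=\exp(-NK^{-22})$.

Choose an intermediate $\mu$ at which it equals $\gamma^2$. Then $b'_1(t_*,0)\ge\gamma^2/3$, whereas $b(t_*,0)=0$. By (2.2), the corresponding coefficients satisfy

$$
\|g-g'\|_\infty\le\mu\le\exp(-N^{1-0.22\delta}),\qquad|h_0[g]-h_0[g']|\ge\tfrac16N^{-0.4\delta}.
$$

Since $N$ is a fixed multiple of $\varepsilon^{-2}$, the theorem follows. ∎

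#### 2.1.5. Proof of the auxiliary statements

*Proof of Proposition 2.2.* For two solutions of (2.1), $\mathcal D'(b'-b)=(b'-b)\cdot\nabla b$, and $|\nabla b|\le C$ by local regularity. The maximum principle gives the first bound.

If $g=\nabla G$ with $G(0)=0$, the Hopf–Cole formula gives $h_0[g]=\frac12\int g\,d\rho_G$. Here $\rho_G$ is the probability measure with density proportional to $\exp(-\varepsilon^{-2}(G+|x|^2))$, and its first moment is bounded by $C$. Differentiate along the segment from $G$ to $G'$ and use $|G-G'|(x)\le|x|\,\|g-g'\|_\infty$. ∎

*Proof of Lemma 2.3. First Step: the inviscid field.* For fixed $(\tau,z)$, the Jacobian of $\nu\mapsto z\nu+kA^{-1}\nu$ is $G=zI+kA^{-1}\Sigma$, where $\Sigma$ is symmetric and $I\le\Sigma\le(1+\ell)I$. Since $|A^{-1}+J|\le2\kappa$,

$$
G\xi\cdot J\xi\le-\tfrac k2|\xi|^2 .
$$

Together with $|G-zI|\le Ck$, this gives $|G^{-1}|\le C/\varrho$. By Hadamard's inverse function theorem, the second equation in (2.4) determines $\nu$ globally.

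Moreover, $c\varrho|\nu|\le|y|\le C\varrho|\nu|$. The definition of $k$ then gives $|\nu|\le C/M$ for $|y|\le2N^2$, and $\varrho\ge N^2$ for $|y|\ge N^2$.

Since $\nu$ does not depend on $\tau$ for $\tau\ge2N$, the first equation in (2.4) takes the form

$$
\tau=t+\frac z{1+\gamma\chi_\tau\Omega_1(z,y)},\qquad|\Omega_1|\le1 .
$$

For $|z|\le CN$, the right-hand side is a contraction in $\tau$. For larger $|z|$, the solution is unique and lies outside $[0,(\Theta+1)N]$, so that $k$ and $\Omega$ do not depend on $\tau$ there.

Near a given point, divide the two equations in (2.4) by $r$ and $\varrho$ respectively, and measure $\tau,z,y$ in units of $r$. The first equation matters only when $|z|\le CN$. For $|y|\le2N^2$, all derivatives of orders $1$ to $4$ are then $O(1)$. Those of the second equation that involve $\tau$, $z$ or $y$ are $O(r/\varrho)$. Implicit differentiation gives

$$
\nabla^j(\nu,\Omega)\lesssim\varrho^{-1}r^{1-j},\qquad\nabla^jk\lesssim\varrho\,r^{-j},\qquad1\le j\le4 .
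$$

For $j=1$ it gives, more precisely, $|\nabla\tau|\le C$ and $|\nabla\Omega|+|\nabla\nu-(0,G^{-1})|\le C/(M\varrho)$. The stated bounds on $P$ follow, and $|\nabla P|\le CN^{-2}$ for $|y|\ge N^2$.

On $\{z\ge-K,\ |y|\le N^2\}$ we have $|\varrho I-G|\le Ck$, and hence, in operator norm,

$$
|\nabla P|\le\Big(1+\frac CM\Big)\Big(\frac1\varrho+\frac{Ck}{\varrho^2}\Big).
\tag{2.21}
$$

Let $\mathcal T=\partial_t-((1,0)+\Gamma P)\cdot\nabla$. For $|y|\le N^2$, this operator annihilates $\tau$ and $\nu$, and hence $k$ and $P$. For $|y|\ge N^2$, the bounds above give $\nabla^j\mathcal TP\lesssim N^{-2-j}$. So the residual $R_0=\frac12\Delta P-\mathcal TP$ satisfies $\nabla^jR_0\lesssim r^{-2-j}$ for $j\le2$.

*Second Step: a barrier.* On $\{z\ge-K\}$, define

$$
\mathcal B_0=\varrho^{-1-1/\ell}e^{C_0k/\varrho},\qquad\mathcal B=e^{t/N}\big((1-\widehat\chi)\mathcal B_0+N^{-1-3/\ell}\big).
$$

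Then $1/r\lesssim\mathcal B\le C/r$, and $\nabla^j\mathcal B\lesssim r^{-j}\mathcal B$ for $j=1,2$. For $|y|\le N^2$ we have $\mathcal T\varrho=-(1+\gamma\Omega)$. So (2.21) gives, for $C_0$ large,

$$
\mathcal T\mathcal B_0\ge\Big(|\nabla P|+\frac1{2\ell\varrho}\Big)\mathcal B_0 .
$$

If $\varrho\le NM$, the constant term in $\mathcal B$ is $o(\mathcal B_0)$. If $\varrho\ge NM$, then $|\nabla P|=o(1/N)$. On $\{|y|\ge N^2\}$, the contribution of $(1-\widehat\chi)\mathcal B_0$ to $\mathcal T\mathcal B$ is $O(N^{-3})$. In all cases,

$$
\mathcal T\mathcal B\ge(|\nabla P|+c/r)\,\mathcal B .
\tag{2.22}
$$

*Third Step: the viscous error.* Let $\mathcal D_+$ be the operator with drift $b_+$. The difference $E=p_+-P$ vanishes initially and solves $\mathcal D_+E=\Gamma E\cdot\nabla P+R_0$. In multilinear operator norms, for $j\le2$,

$$
|\mathcal D_+\nabla^jE|\le\big((j+1)|\nabla P|+3\cdot\mathbf 1_{j\ge1}|\nabla E|\big)|\nabla^jE|+O\Big(r^{-2-j}+\sum_{i<j}r^{i-j-1}|\nabla^iE|\Big).
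$$

Standard parabolic estimates give $|\nabla^jE|\le C/M$ everywhere. We prove, successively for $j=0,1,2$, that

$$
|\nabla^jE|\le\Lambda_j\mathcal B^{j+1}+e^{-z-K}\ \text{ on }\{z\ge-K\},\qquad\text{with }\Lambda_j\lesssim1 .
\tag{2.23}
$$

This holds on the parabolic boundary. Assume it holds up to some time with the right-hand side doubled. By (2.22),

$$
\mathcal D_+\mathcal B^{j+1}\ge\Big((j+1)|\nabla P|+\frac c{2r}\Big)\mathcal B^{j+1}-O\big(|E|\,r^{-1}\mathcal B^{j+1}\big),
$$

and $\mathcal D_+e^{-z-K}\ge\frac13e^{-z-K}$.

We thus have two margins, $\frac c{2r}\Lambda_j\mathcal B^{j+1}$ and $\frac13e^{-z-K}$. The source is $O(r^{-2-j}+K^{-1}e^{-z-K})$, so half of these margins absorbs it for a suitable $\Lambda_j\lesssim1$. Each remaining term is $o(1)$ times one of the margins. The maximum principle and continuity in time give (2.23). On $\{z\ge-K/2\}$, its last term is negligible. ∎

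*Proof of Lemma 2.4.* By symmetry we treat $p_+$; note that $JA_+J^{-1}=A_-$. In the region considered, $k=K+K|\nu/\zeta|^\ell$ and $1/r\le C\vartheta$.

The first two bounds in (i) follow from Lemma 2.3. The functions $\nabla_y\omega_+$, $\partial_zv_+$ and $\nabla\partial_zP_\omega$ vanish on the axis $y=0$, which gives the other two.

For (ii), $P_\omega$ is supported in $\{|y|\le C\zeta K\}$, and $p_+-P\lesssim\vartheta$. Oddness and (i) give $|v_+|\le C|y|/K$. Since $A\xi\cdot\xi\le-\frac\kappa2|\xi|^2$, (2.4) gives $y\cdot\nu\le-c|y||\nu|$. Finally $|\nu|\ge c\min(|y|/K,\zeta)$, and the error $O(K^{-1})$ in $v_+$ is negligible when $|Y|\ge1$.

For (iii), the linear part of $P_v$ in $y$ is $A\xi$, with $\xi=(KI+zA)^{-1}y$. The quadratic part of $P_\omega$ is $\chi_{t+z}\,\xi\cdot H\xi$. Expand $P$ by Taylor's formula, using parity and $\nabla^jP\lesssim K^{-j}$. For $E=p_+-P$, parity and Lemma 2.3 give

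$$
\begin{gathered}
E_v\lesssim K^{-2}|y|,\qquad E_\omega-a\lesssim K^{-2}|z|+K^{-3}|y|^2,\\
\partial_zE_v\lesssim K^{-2},\qquad\partial_zE_\omega-\partial_z\omega_+(t,0)\lesssim K^{-3}|x| .
\end{gathered}
$$

Since $\operatorname{tr}H=0$, we have $\Delta P_\omega(t,0)=0$. The equation for $\omega_+$ at the origin therefore gives $\dot a=\partial_z\omega_+(t,0)+O(K^{-3})$. This proves (iii) and the bounds on $a$ and $\dot a$. ∎

*Proof of Lemma 2.5.* We have $\frac12S''+\tanh z\,S'=-\frac12S$. The assumptions thus give $\mathcal D(SV)\ge\frac25SV$, and the maximum principle applies. ∎

*Proof of Lemma 2.6.* We use [7, Theorem 3.1], which says the following. Suppose a Markov kernel $\mathsf P$ satisfies $\mathsf P\mathcal V\le c_0\mathcal V+C_1$, with $\mathcal V\ge0$ and $c_0<1$. Suppose also that $\mathsf P(x,\cdot)$ dominates $c_1$ times a fixed probability measure on $\{\mathcal V\le C_2\}$, for some $C_2>2C_1/(1-c_0)$. Then $\mathsf P$ strictly contracts the seminorm

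$$
\sup_{x,x'}\frac{|\psi(x)-\psi(x')|}{2+c_2\mathcal V(x)+c_2\mathcal V(x')} ,
$$

where $c_2>0$ and the contraction factor depend only on $c_0,c_1,C_1,C_2$.

A computation gives $\mathcal L(S^2\psi)=S^2\mathcal A\psi$, with the Markov generator

$$
\mathcal A=\tfrac12\Delta-\tanh z\,\partial_z+v\cdot\nabla_y .
$$

Take $\mathcal V=\mathcal WV_n/S^2=(1+N^{-2}\cosh z)V_n$. Since $\mathcal A\cosh z=S-\frac12\cosh z$, the first factor contributes at most $N^{-2}$ to $\mathcal A\mathcal V/\mathcal V$. It contributes at most $-\frac14$ where $\cosh z\ge2N^2$. The second factor contributes at most $CK^{-1/2}$ everywhere. By (2.7), it contributes at most $K^{-1}(C\langle Y\rangle^{-2}-c)$ where $|z|\le\sqrt K$. Hence

$$
\mathcal A\mathcal V\le(C-c\mathcal V)/K .
$$

This gives the bound in $\|\cdot\|_n$, and the drift condition over time blocks of length $K$.

On a fixed sublevel set of $\mathcal V$, we have $|z|\le3\log N$ and $|Y|\le C$. The $z$-coordinate of the diffusion is autonomous. By the formula for $\mathcal A\cosh z$, with probability at least $\frac12$ it stays in $[-\sqrt K,\sqrt K]$ until time $K-1$ and lies in $[-3,3]$ at that time. So its law at time $K$, restricted to the paths that stay in $[-\sqrt K,\sqrt K]$, dominates $c$ times Lebesgue measure on $[-1,1]$.

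Given such a path, and with time measured in units of $K$, the coordinate $Y$ is a Brownian motion with drift at most $C\langle Y\rangle$. By the parabolic Harnack inequality, its final law dominates $c$ times Lebesgue measure on the unit ball.

Both assumptions of [7] thus hold on every block, with the same constants. The seminorm above is equivalent to $[S^2\psi]_n$, and we conclude by composing the blocks. ∎

*Proof of Lemma 2.7.* In this proof, the constants $C$ in exponents are absolute and do not depend on $t_0/N$ or $\Theta$.

Let $\bar s$ solve the one-dimensional Burgers equation from $s'(0)$. We use only that its initial condition satisfies

$$
|\bar s|\le1,\qquad|\bar s-\operatorname{sign}z|\le Ce^{2N-2|z|},\qquad\tfrac12\int(\bar s-\operatorname{sign}z)\,dz=\mu .
\tag{2.24}
$$

Write $\bar s=\partial_z\log\psi$, where $\psi$ solves the heat equation. By (2.24), we may normalize $\psi$ so that $\psi(0)-2\cosh(z+\mu)$ and its derivative are bounded by $Ce^{2N}$. The heat flow preserves these bounds and multiplies the $\cosh$ by $e^{t/2}$. Hence

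$$
|\bar s-\tanh(z+\mu)|\le Ce^{2N-t/2}S,\qquad t\ge7N .
$$

Initially $\omega'$ vanishes for $|z|\le\Theta N/2$. Exponential barriers and local regularity give

$$
|\omega'|\le e^{Ct-\Theta N/2}\cosh z,\qquad|f-\operatorname{sign}z|+|\nabla f|\le e^{C(N+t)}S^2\quad\text{for }f=s,s',\bar s .
$$

Since $\mathcal D'(s'-\bar s)=(s'-\bar s+\gamma\omega')\partial_z\bar s$, we deduce $|s'-\bar s|\le e^{C(N+t)-\Theta N/2}S$. In the same way, (2.6) and (2.9) give $|e|+|p'-p|\le e^{CN}S$ at time $8N$.

Choose first $t_0/N$ large, and then $\Theta$ large. The first bound in (2.8) then holds on $[8N,t_0]$, both for $s'$ and, with $\mu=0$, for $s$. On this interval the source in (2.6) is at most $C\vartheta S$, by Lemma 2.4(i) for $|z|\le K/2$ and by $\mathcal W\le2N^{-2}S$ elsewhere. The source for $p'-p$ is at most $C(\mu+e^{-N})S$. Lemma 2.5 removes the factor $e^{CN}$ by time $t_0-N$, and local regularity bounds the gradients. ∎

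*Proof of Lemma 2.8.* We drop the primes. At time $t_0$, $\|\phi\|\le CN^{-2}$ and $|e|\le C\vartheta S$. Assume $\|\phi\|\le2\beta$ up to some time. It suffices to improve this bound to $\beta$.

From $\mathcal D\phi=(\phi+\gamma\omega)S^2$ we get $\|\nabla\phi\|\le C\beta$. So the source in (2.6) is at most $C\vartheta S$, and Lemma 2.5 gives $|e|\le C\vartheta S$. By Lemma 2.4(ii), $v$ satisfies (2.7) and $|\omega|\le CK\vartheta$ on $\{|z|\le\sqrt K\}$. Next,

$$
(\partial_t-\mathcal L)\phi=\phi\,\partial_z\phi+\gamma\omega\,\partial_zs,
\tag{2.25}
$$

and the right-hand side is at most $C\gamma\mathcal W$. Lemma 2.6 gives $[\phi]_4\le C\gamma K$. Since $|\phi(t,0)|\le\gamma^2$, we get $|\phi|\le C\gamma K^3\mathcal W$ on $\{|y|\le\zeta K\}$.

On $\{|y|\ge\zeta K\}$ we use a barrier. Let $\beta_1=\gamma K^{7/2}$ and

$$
\varsigma=\beta_1\Big(\frac tN+\log\frac{|y|}{1+|y|/N}\Big),\qquad\widehat s=\tanh(z+\varsigma),\qquad f=s-\widehat s .
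$$

Then $\mathcal Df=(f+F)\,\partial_z\widehat s$, where

$$
F=\gamma\omega-\partial_t\varsigma+\tfrac12\Delta\varsigma+v\cdot\nabla_y\varsigma-\widehat s\,|\nabla\varsigma|^2 .
$$

For $|z|\le\sqrt K$, (2.7) gives $v\cdot\nabla_y\varsigma\le-c\zeta|\nabla\varsigma|$. This dominates $\Delta\varsigma$ and $|\nabla\varsigma|^2$. Moreover, $\zeta|\nabla\varsigma|+\partial_t\varsigma\ge c\zeta\beta_1\vartheta$, which dominates $\gamma|\omega|$. So $F\le-\beta_1/(2N)$ there. For $|z|\ge\sqrt K$, $F$ is bounded and $\partial_z\widehat s\le Ce^{-\sqrt K}S$.

Since $\mathcal DS\ge\frac25S$, the function $f_1=f-\beta_1N^{-2}S$ satisfies $\mathcal Df_1\le f_1\,\partial_z\widehat s$. It is nonpositive on the parabolic boundary, hence everywhere. The lower barrier is symmetric. We obtain $\|\phi\|\le C\beta_1\log N\le\beta$.

The last two bounds of the lemma follow from local regularity, applied to $\partial_z\phi$ and to $e$. ∎

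*Proof of Lemma 2.9. First Step: a finer bound on $e$.* Since $4s_+s_-=1-s^2$, the $z$-component of the bracket in (2.6) is at most $C\beta\mathcal W$. For $|z|\le K/2$, its $y$-component is at most $CK^{-1/2}\langle Y\rangle\mathcal W$. Apply Lemma 2.5 from time $t_0-N$, first to $e$ and then to $e_\omega$. With Lemma 2.4(i), this gives, for $t\ge t_0$,

$$
e\lesssim K^{-3/2}\langle Y\rangle S,\qquad e_\omega\lesssim K^{-2}\langle Y\rangle^2S .
$$

Lemma 2.4(iii) then yields

$$
\begin{aligned}
\sqrt K\,v&=\big(\bar A+\tfrac\kappa2\tanh z\,H\big)Y+O\big(K^{-1}\langle z\rangle^2\langle Y\rangle^3\big),\\
K\omega&=\chi_t\,Y\cdot HY+Ka\tanh z+O\big(K^{-1}\langle z\rangle^2\langle Y\rangle^4\big).
\end{aligned}
\tag{2.26}
$$

Both expansions are trivial for $|z|\ge K/2$.

*Second Step: the corrector.* The quadratic form $\Phi(Y)=\int_0^\infty F_0(e^{u\bar A}Y)\,du$ satisfies $\bar AY\cdot\nabla\Phi=-F_0$ and $\frac12\Delta\Phi=\operatorname{tr}F_0/(2\kappa)$. For $a_1=0$ or $a_1=Ka(t)$, put

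$$
\Psi=K\chi_t\Phi(Y)+z\Big(a_1+\chi_tF_1(Y)+\tfrac\kappa2\chi_t\,HY\cdot\nabla\Phi(Y)\Big).
$$

Using (2.26), $\mathcal Az=-\tanh z$ and $\dot a_1\lesssim K^{-1}$, we get

$$
(\partial_t-\mathcal A)\Psi=\chi_t\Big(F_0-\frac{\operatorname{tr}F_0}{2\kappa}\Big)+(a_1+\chi_tF_1)\tanh z+O\big(K^{-1}\langle z\rangle^3\langle Y\rangle^4\big).
$$

Statement (i) follows with $a_1=0$ and $f=S^2\Psi$.

For (ii), take $F_0=Y\cdot HY$, $F_1=0$ and $a_1=Ka$. Then $\operatorname{tr}F_0=0$ and $\nabla\Phi=-H\bar A^{-1}Y$. Consider $\phi-\gamma K^{-1}S^2\Psi$, which vanishes at $x=0$. By (2.25) and (2.26), its source is $O(\gamma K^{-2}\mathcal WV_4)$. Since $\chi_{t_0}=0$, its value at time $t_0$ is $O(\gamma K^{-1}\mathcal W)$. By Lemma 2.6 and local regularity, this function and its gradient are $O(\gamma K^{-1}\mathcal WV_4)$, which is (ii). ∎

### 2.2. Consequences for learning

#### 2.2.1. Main statements

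A *noisy evaluation* at a point $x$ returns $g(x)+\xi$, where $\xi$ is a fresh standard Gaussian vector. A learning procedure may choose the points adaptively, and its computations are not restricted.

**Corollary 2.11.** *Let $g,g'$ be the coefficients of Theorem 2.1, with $\varepsilon$ small enough.*

*(i) Any estimator of $h_0$ based on at most $\exp(\varepsilon^{-2+\delta})$ noisy evaluations has, for one of the two games, an error of at least $\varepsilon^\delta/2$ with probability at least $1/3$.*

*(ii) For any $\varpi\ge1$ and $n\le\varepsilon^{-2+2\delta}$, the scheme (1.2) satisfies $|\varpi h^n_0-h_0|\ge\varepsilon^\delta/3$ for one of the two games.*

Since $\delta$ is arbitrary, part (ii) shows that the exponent $2$ in the second line of (1.3) cannot be lowered. The first line needs a separate example.

**Theorem 2.12.** *Let $d\ge4$ and $\delta\in(0,1)$. There exist $\Lambda$ and $\varepsilon_0>0$, depending only on $\delta$, such that for every $\varepsilon\in(0,\varepsilon_0]$ there is $g\in\mathcal G_d(\Lambda)$ for which the harmonic tilted fictitious play satisfies*

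$$
\lim_{n\to\infty}n\,\big|h_0^n-h_0[g]\big|\ge\exp(\varepsilon^{-2+\delta}).
$$

Since $h_0^n$ is deterministic, this bounds the weak error of [4] from below as well as the strong one. The proof uses the following description of the limit.

**Lemma 2.13.** *For fixed $\varepsilon>0$ and $g\in\mathcal G_d(\Lambda)$, the harmonic scheme satisfies*

$$
\lim_{n\to\infty}n\,(h^n_0-h_0[g])=\frac d{d\lambda}\Big|_{\lambda=1}\lambda^{-1}h_0[\lambda g].
$$

#### 2.2.2. Proof of Theorem 2.12

Multiplying the symmetric coefficient by $\lambda$ preserves its symmetry and does not move the front. We add a fourth coordinate that converts a change of $\lambda$ into a displacement.

*First Step: the data.* Add to (2.3) a variable $x_4$ and a drift component $b_4$ with $\mathcal Db_4=0$. Let

$$
\mathcal I(u)=\frac{\int_0^{2\pi}\cos\xi\;e^{u\cos\xi}\,d\xi}{\int_0^{2\pi}e^{u\cos\xi}\,d\xi},\qquad\mu_0=N^{-2}\mathcal I(N^{-3}),
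$$

and note that $\mathcal I'(0)=\frac12$. Take

$$
s'(0)=s_0\Big(\frac{z+\mu_0+N^{-2}\cos(Nx_4)}N\Big),\qquad p'(0)=p(0),\qquad b_4(0)=N^{-2}\sin(Nx_4).
$$

These data are bounded and $C/N$-Lipschitz, so they define some $g\in\mathcal G_4(\Lambda)$.

Let $b^\lambda$ be the solution whose data are composed with $x\mapsto x/\lambda$. The scaling of (2.1) gives

$$
\lambda^{-1}h_0[\lambda g]=-\tfrac12\,b^\lambda(\lambda^2t_*,0).
\tag{2.27}
$$

We take $\lambda\in[1-1/N,1]$. The dilation multiplies the lengths $K$, $N$ and $N^2$ of §2.1.2 by $\lambda$, and leaves $\gamma$, $\zeta$ and $\kappa$ unchanged. All the estimates of Subsection 2.1 hold uniformly for these dilated constructions, with final time $\lambda^2t_*$. Below, $\mu$-perturbations refer to the dilated symmetric solution.

*Second Step: the oscillations disappear.* The derivative $\partial_{x_4}(s',p',b_4)$ has zero mean over a period in $x_4$. It solves a linear system made of the heat operator and lower order terms, with bounded coefficients and Lipschitz drift. Over a time $C/N^2$, the heat flow divides its sup norm by $4$. In Duhamel's formula, the other terms contribute a factor at most $C/N$. Hence this derivative is at most $Ce^{-cN^2t}$. The same holds for $b_4$, whose mean is zero.

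*Third Step: they leave a displacement.* Let $(\bar s,b_4)$ solve the Burgers equation in the variables $(z,x_4)$, with the dilated data. The function $\mathfrak m=\frac12\int(\bar s-\operatorname{sign}z)\,dz$ satisfies

$$
\partial_t\mathfrak m=\tfrac12\partial_{x_4}^2\mathfrak m+b_4\,\partial_{x_4}\mathfrak m,\qquad\mathfrak m(0)=\lambda\big(\mu_0+N^{-2}\cos(Nx_4/\lambda)\big).
$$

Here $b_4=\partial_{x_4}\log\psi$, where $\psi$ solves the heat equation from $\exp(-\lambda N^{-3}\cos(Nx_4/\lambda))$. The product $\psi\mathfrak m$ solves the heat equation too. Hence $\mathfrak m$ converges, at rate $e^{-cN^2t}$, to

$$
\mu(\lambda)=\lambda N^{-2}\big(\mathcal I(N^{-3})-\mathcal I(\lambda N^{-3})\big).
$$

This number lies between $cN^{-5}(1-\lambda)$ and $CN^{-5}(1-\lambda)$.

At time $1$, the distance from $\bar s$ to its $x_4$-average is at most $C\min(e^{-cN^2},e^{2N}S^2)\le e^{-c'N^2}S$. The average satisfies (2.24), with a value of $\mu$ within $e^{-c'N^2}$ of $\mu(\lambda)$. By Gronwall's lemma, $\bar s$ stays within $e^{-c'N^2/2}S$ of the one-dimensional solution started from this average, up to time $t_0$.

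The remaining arguments in the proof of Lemma 2.7 use only barriers that depend on $(t,z)$, so they apply with the additional variable. Thus (2.8) holds at time $t_0$ for every $x_4$, with $\mu=\mu(\lambda)$.

Average the solution in $x_4$ at time $t_0$ and restart (2.3) in three dimensions. This gives a $\mu(\lambda)$-perturbation that depends continuously on $\lambda$. By the Second Step and Gronwall's lemma, it stays within $e^{-cN^2}$ of the four-dimensional solution.

*Fourth Step: conclusion.* Let $\Xi(\lambda)$ be the first coordinate of (2.27). Repeat the proof of Theorem 2.1 along the family $\mu(\lambda)$. We obtain $\lambda_0$ and $\lambda_1$ with

$$
0\le1-\lambda_i\le CN^5\exp(-NK^{-22}),\qquad|\Xi(\lambda_0)|\le e^{-N/4},\qquad|\Xi(\lambda_1)|\ge\gamma^2/7 .
$$

By the mean value theorem, $|\Xi'(\lambda_*)|\ge2\exp(\varepsilon^{-2+\delta})$ for some $\lambda_*$ between them. For the coefficient $\lambda_*g$, the first coordinate of the limit in Lemma 2.13 is $\lambda_*^2\,\Xi'(\lambda_*)$. This proves the theorem. ∎

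#### 2.2.3. Proof of the remaining statements

For $\pi\in[0,1]$ and a bounded adapted process $h$, define

$$
\mathcal S^g_\pi(h)_t=\eta_t\,\mathbb E^{h/\varepsilon}[g(Z_1)\,|\,\mathcal F^W_t],\qquad dZ_t=-(\eta_tZ_t+\pi h_t)\,dt+\varepsilon\,dW_t,\quad Z_0=0 .
$$

For $n\ge1$, the scheme (1.2) reads $\varpi h^{n+1}=\mathcal S^g_{\pi_n/\varpi}(\varpi h^n)$. Pinsker's inequality for the conditional laws gives

$$
|\mathcal S^g_\pi(h)_t-\mathcal S^{g'}_\pi(h')_t|\le\|g-g'\|_\infty+\Lambda\pi\|h-h'\|_\infty+\frac\Lambda\varepsilon\Big(\int_t^1\|h_u-h'_u\|_\infty^2\,du\Big)^{1/2}.
\tag{2.28}
$$

*Proof of Corollary 2.11.* For (i) we use Le Cam's two-point argument. After $n$ evaluations, the relative entropy between the two laws of the observations is at most $\frac n2\|g-g'\|_\infty^2$, which tends to $0$ with $\varepsilon$. So their total variation distance is less than $\frac13$. An estimator whose error is below $\varepsilon^\delta/2$ with probability above $\frac23$ in both games would contradict this.

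For (ii), iterating (2.28) shows that the values of $\varpi h^n$ in the two games differ by at most $(3\Lambda/\varepsilon)^n\|g-g'\|_\infty$. This is below $\varepsilon^\delta/3$ when $n\le\varepsilon^{-2+2\delta}$. ∎

*Proof of Lemma 2.13.* Let $\lambda_n=1+1/n$, and let $\theta^{(n)}$ solve (1.1) with terminal condition $\lambda_ng$. Define

$$
\widehat h^n_t=\lambda_n^{-1}\theta^{(n)}(t,Z_t),\qquad dZ_t=-\big(\eta_tZ_t+\tfrac1n\widehat h^n_t\big)\,dt+\varepsilon\,dW_t,\quad Z_0=0 .
$$

Under $\mathbb P^{\widehat h^n/\varepsilon}$, the drift of $Z$ is $-\eta_tZ_t-\theta^{(n)}(t,Z_t)$. So $Z$ is the equilibrium mean for $\lambda_ng$, and $\widehat h^n$ is a fixed point of $\mathcal S^g_{1/n}$.

For fixed $\varepsilon$, the solution of (1.1) with terminal condition $\lambda g$ is smooth in $\lambda$. It is Lipschitz in $(\lambda,x)$ for bounded $\lambda$. Hence $\|\widehat h^{n+1}-\widehat h^n\|_\infty\le C_\varepsilon n^{-2}$.

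By (2.28), for $n$ large, $\mathcal S^g_{1/n}$ is a $\frac12$-contraction for the norm

$$
\|h\|_*=\sup_t\,e^{-8\Lambda^2\varepsilon^{-2}(1-t)}\|h_t\|_\infty .
$$

Therefore $\|h^{n+1}-\widehat h^{n+1}\|_*\le\frac12\|h^n-\widehat h^n\|_*+C_\varepsilon n^{-2}$, and so $\|h^n-\widehat h^n\|_*\le C_\varepsilon n^{-2}$. Since $\widehat h^n_0=\lambda_n^{-1}h_0[\lambda_ng]$, the lemma follows. ∎
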